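# Efficiently Learning Mixtures of Arbitrary Smooth Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm for learning a mixture of a constant number of smooth Markov random fields on $[0,1]^n$. The model is nonparametric: every potential is an unknown function, and every component may have the complete interaction graph. We assume no conditional independence or decay of correlations, and the components may overlap almost entirely. The algorithm recovers each component and each weight at an inverse polynomial rate, provided that no two components can be made nearly equal by fixing a constant number of coordinates. Without a condition of this kind the mixture need not be identifiable. The main technical step shows that the marginals on a constant number of coordinates robustly determine the differential operators that annihilate all of the components.

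There are two further consequences. The data can be clustered with nearly optimal error, and the density can be estimated in polynomial time with no assumption on the weights or on the distances between components.

## 1 Introduction

Mixture models describe a population made of several groups, and Markov random fields describe the dependence among many measurements within a group. Say that a function on $\Omega=[0,1]^n$ has *order* $t$ if it is a sum of functions of at most $t$ coordinates each. A *field* of order $t$ is a distribution $F_j$ with density

$$f_j(x)\propto e^{H_j(x)},\qquad H_j(x)=\sum_{|e|\le t}\phi_{j,e}(x_e).$$

We call $H_j$ its *energy*. Given independent samples from $F=w_1F_1+\dots+w_kF_k$, we want to find the weights and the components.

We show that this takes polynomial time for every fixed $k$ and $t$, when the potentials $\phi_{j,e}$ are unknown smooth functions. Even for $k=t=2$, we know of no earlier identifiability theorem for this model.

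### 1.1 Brief history

Kalai, Moitra and Valiant [11] showed that two Gaussians can be learned in polynomial time as soon as their weights and their statistical distance are not negligible. Their key notion was *polynomially robust identifiability*: a few moments determine the mixture, with only polynomial loss of accuracy. Moitra and Valiant [16] and Belkin and Sinha [5] extended the result to any constant number of Gaussians. These proofs use the fact that low-dimensional projections of a Gaussian form a small family with explicit moments. The marginals of a Markov random field have no such description.

For nonparametric components, the standard assumption is conditional independence. It gives identifiability [9, 1] and, under rank conditions, efficient algorithms [19]. Discrete product distributions can be learned without rank conditions [8]. Another approach asks the components to be well separated [3]. Anandkumar, Hsu, Huang and Kakade [2] allow dependence within discrete components when the union of their graphs has sparse separators. See [20] for recent work on mixtures of exponential families.

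A *single* field is much better understood. Discrete fields can be learned without decay of correlations [7, 12]. Continuous ones can be fitted by score matching [10], with polynomial energies [17] or nonparametric ones [21].

### 1.2 Main results

The integers $r$ and $R$ below are constants that depend only on $k$ and $t$.

**Definition 1.** *A field is $B$-regular if the partial derivatives of its energy of orders $1,\dots,r$ are continuous and bounded by $B$, and changing one coordinate changes the energy by at most $\log B$.*

The second condition is the usual bound on the *width* of a field. Our bounds are polynomial in $B$, so the width may be as large as $O(\log n)$, far beyond the onset of phase transitions.

There are three obstacles to recovering the components.

1. They are determined only up to a permutation.
2. A component of negligible weight is never seen.
3. Two very different components may agree after conditioning. Suppose that $f_1/f_2$ depends only on $x_T$ whenever $x_T$ lies in some open set, where $1\le|T|\le t$. For a small bump function $\beta$ on that set, move the mass $\beta(x_T)f_1(x)$ from one component to the other. Both remain fields of order $t$, and the mixture is unchanged.

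The third obstacle dictates the form of our hypothesis. A *slice* is a set $\{x:x_T=a\}$, and its *codimension* is $|T|$. The *oscillation* of a function, written $\operatorname{osc}$, is its supremum minus its infimum.

**Definition 2.** *Energies $H_1,\dots,H_k$ are $(\epsilon,R)$-separated if, for all $j\ne l$, the function $H_j-H_l$ has oscillation at least $\epsilon$ on every slice of codimension at most $R$.*

It suffices that the conditional distributions on each such slice are at statistical distance $D\ge\epsilon$. For $t=2$, it also suffices that every two components have different interactions on $R+1$ disjoint edges, meaning that some mixed second difference of $H_j-H_l$ on each of these edges is at least $2\epsilon$. Since $\epsilon$ may be any inverse polynomial, the definition allows almost complete overlap.

**Theorem 1.** *For all $k,t$ there are constants $r,R$ and an algorithm with the following property. Let $F$ be a mixture of $k$ fields of order $t$ that are $B$-regular and $(\epsilon,R)$-separated, with weights at least $\epsilon$. With probability at least $1-\delta$, the algorithm outputs weights $\hat w_j$ and energies $\hat H_j$ of order $t$ whose fields satisfy, after a permutation,*

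$$D(\hat F_j,F_j)\le\epsilon\quad\text{and}\quad|\hat w_j-w_j|\le\epsilon\qquad\text{for all }j.$$

*It uses $\operatorname{poly}(n,B,1/\epsilon,1/\delta)$ samples and time in the Real RAM model.*

The components are computed from estimates of the marginals of $F$ on a constant number of coordinates. In particular, these marginals identify them.

To estimate $F$ itself, no hypothesis on weights or separation is needed.

**Theorem 2.** *Let $F$ be any mixture of at most $k$ fields of order $t$ that are $B$-regular. With $\operatorname{poly}(n,B,1/\epsilon,1/\delta)$ samples and time, one can output a distribution $\hat F$ such that $D(\hat F,F)\le\epsilon$ with probability at least $1-\delta$.*

Here $\hat F$ is described by a list of boxes, each restricting a constant number of coordinates and carrying a mixture of at most $k$ fields. In both theorems a field is specified by its energy. The algorithms never sample from a learned field or compute its partition function.

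**Corollary 3.** *Under the hypotheses of Theorem 1, and with bounds of the same form, one can output a classifier whose probability of mislabeling the component of a fresh sample is within $\epsilon$ of optimal, up to a permutation of the labels.*

The constants $r$ and $R$ and the degrees of the polynomials are very large. We have not tried to optimize them.

### 1.3 Outline of Algorithm and Analysis

The algorithm first learns differential equations satisfied by the density $f$. It then solves them at individual points, and finally joins the local solutions together.

#### 1.3.1 Learning the equations

A single field satisfies $\partial_if-(\partial_iH)f=0$, which is the basis of score matching. Lasserre and Putinar [13] used related identities to recover one polynomial energy from exact moments.

A mixture satisfies linear equations $Lf=0$ involving higher derivatives. The coefficients of $L$ are polynomials in the derivatives of the energies, so they are functions of constant order. Linear programming can find the operators of this kind for which $Lf$ has small *marginals*. The difficulty is to show that such an operator nearly annihilates every component.

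> **Polynomially Robust Identifiability (informal version of Theorem 8):** If $q_1,\dots,q_k$ have constant order and $\sum_jq_jf_j$ has small low-dimensional marginals, then every $q_j$ is small at every point of $\Omega$.

We construct an operator that removes all terms but one, and then integrate a square. Liu and Moitra [14] isolate Gaussian components in a similar way, by differentiating generating functions. With arbitrary potentials, repeated differentiation in one direction gives no information. We instead differentiate once in each of many coordinates. The resulting algebra has zero divisors, and separation keeps us away from them.

#### 1.3.2 Solving the equations

At most places where we need it, the learned equations have exactly $k$ local solutions of the form $e^P$, up to a small error. These reveal the derivatives of the $k$ energies as an unordered set. We match the sets at nearby points, as [11] matches nearby projections. Points where two components are locally indistinguishable are handled by inclusion and exclusion.

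## 2 Notation and Preliminaries

A *constant* depends only on $k$, $t$ and other named constants. The parameter $N\ge2$ is an upper bound on $n,B,1/\epsilon,1/\delta$, and may be enlarged freely. We normalize $H_j(0)=0$. For an $N$-regular field, the conditional density of $x_U$ given the other coordinates $x_{-U}$ lies in $[N^{-|U|},N^{|U|}]$. Hence so does its marginal density.

The set sizes and orders below do not depend on $r$, and we take only a constant number of derivatives. We fix $r$ last, larger than that number. A function is *tame* if it has constant order and it and its derivatives, as many as are used, are bounded by $N^{O(1)}$. A constant-degree polynomial in tame functions, with coefficients $N^{O(1)}$, is tame.

All integrals that our algorithms compute have constant dimension. Riemann sums give them to any inverse polynomial accuracy, and we suppress this error.

**Fact 4.** *Let $g$ have order $m$.*

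*(a) For every base point $o$,*
$$g(x)=\sum_{|e|\le m}\ \sum_{e'\subseteq e}(-1)^{|e\setminus e'|}\,g(x_{e'},o_{-e'}).$$

*(b) Let $U_0,\dots,U_m$ be disjoint sets of coordinates, with values $u_0,\dots,u_m$. For $E\subseteq\{0,\dots,m\}$, let $x^E$ be $x$ with $x_{U_b}$ replaced by $u_b$ for every $b\in E$. Then $\sum_E(-1)^{|E|}g(x^E)=0$.*

By linearity it suffices to consider a function of $m$ coordinates. Then (a) is Möbius inversion, and (b) holds because these coordinates miss some $U_b$.

**Fact 5.** *Let $m,d$ be constants, and let $\varphi$ on $[0,1]^m$ have derivatives up to order $d+1$ bounded by $K$. For small $\tau$, every derivative of order at most $d$, at every point, is within $O(K\tau)$ of a combination of $O(1)$ integrals of $\varphi$ over boxes of side $\tau$. The coefficients are $O(\tau^{-m-d})$.*

This is Taylor's theorem for one-sided finite differences. It shows that a small function with bounded derivatives has small derivatives, with polynomial loss. It also shows that $(N/\eta)^{O(1)}$ samples give all constant-dimensional marginals of $f$, and their derivatives, uniformly within $\eta$, with probability $1-1/N$.

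**Fact 6.** *For constants $m,d$ and any $K\ge1>\eta>0$, there is a polytope $\mathcal K$ of size $(nK/\eta)^{O(1)}$ that linearly parametrizes polynomials of order $m$, with two properties. Its members have $C^d$ norm at most $n^{O(1)}\cdot O(K)$. Every function of order $m$ with $C^{d+1}$ norm at most $K$ is within $\eta$ of a member in $C^d$.*

To see this, replace each term in Fact 4(a) by its Bernstein polynomial of degree $M$. The error in $C^d$ is $O(K/\sqrt M)$ per term. The derivatives of a Bernstein polynomial are bounded by the scaled finite differences of its coefficients, and bounding these gives linear constraints [15].

**Fact 7.** *Let $(C_N)_{N\ge2}$ be a fixed increasing semialgebraic family of compact sets, and let $W$ be a fixed polynomial that is positive on each of them. Then $W\ge N^{-O(1)}$ on $C_N$.*

Indeed, $\max_{C_N}1/W$ is a nondecreasing semialgebraic function of $N$, so it grows at most polynomially [6, §2.6].

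**Marginals.** Write $\partial_I=\prod_{i\in I}\partial_i$. For a function $h$ on $\Omega$, let $h_U=\int h\,dx_{-U}$ and

$$[h]_m=\max_{I\subseteq U,\ |U|\le m}\ \sup|\partial_Ih_U|.$$

If $\varphi$ depends only on $x_e$ and $|e\cup I|\le m$, then

$$\Big|\int\varphi\,\partial_Ih\Big|\le[h]_m\,\sup|\varphi|.\tag{1}$$

**Jets.** For $S\subseteq[n]$, let $\Lambda_S$ be the commutative algebra $\mathbf R[y_i:i\in S]/(y_i^2:i\in S)$. Distances in $\Lambda_S$ are measured by the largest coefficient. The *jet* of $g$ at $x$ is $\sum_{I\subseteq S}\partial_Ig(x)\,y^I$. Taking jets respects sums, products and exponentials. A function of order $m$ has jets of degree at most $m$.

An *exponent* is an element of $\Lambda_S$ of degree at most $t$ with no constant term. Let $P_j(x)$ be the jet of $H_j$ with its constant term removed. The jet of $f_j$ is then $f_j(x)e^{P_j(x)}$.

An element is *$(\rho,\gamma)$-spread* if it has $\rho$ nonconstant monomials on pairwise disjoint sets of variables, with coefficients of magnitude at least $\gamma$. It is *$\rho$-spread* if this holds for some $\gamma>0$.

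## 3 The Local Problem

In this section we recover the derivatives of the energies at a single point.

### 3.1 Polynomially Robust Identifiability

**Theorem 8.** *For every constant $m$ there are constants $m',R$ and $c>0$ with the following property. Let $f_1,\dots,f_k$ be $N$-regular, $(1/N,R)$-separated fields of order $t$. Let $q_1,\dots,q_k$ be sufficiently differentiable functions of order $m$ that are bounded by $N$ and $N$-Lipschitz. Then*

$$\max_j\ \sup_\Omega|q_j|\le N^{O(1)}\Big[\sum_jq_jf_j\Big]_{m'}^{\,c}.$$

The proof uses two algebraic lemmas and two consequences of separation. Their proofs are in Appendix D. The first is a form of a theorem of Pouzet [18], who proved it using Ramsey theory. We include a short analytic proof.

**Lemma 9.** *Let $p,q\in\Lambda_S$ be homogeneous of degrees $a\ge1$ and $b$, with $q\ne0$. If $p$ is $\rho$-spread and $\rho>b\,2^{a+b+2}$, then $pq\ne0$.*

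It allows us to isolate one exponential from the others.

**Lemma 10.** *For every constant $m$ there is a constant $\rho(m)$ such that the following holds for $s\le k$ and $S$ of constant size. To exponents $P_0,\dots,P_s$ one can assign a linear functional $\lambda=\lambda(P_0;P_1,\dots,P_s)$ on $\Lambda_S$ and a number $W\ge0$, both polynomial in their coefficients, such that for all $q$ of degree at most $m$,*

$$\lambda(qe^{P_0})=W\,q(0),\qquad\lambda(qe^{P_l})=0\quad(1\le l\le s).$$

*If every $P_0-P_l$ is $\rho(m)$-spread, then $W>0$. If these differences are $(\rho(m),1/N)$-spread and all coefficients are at most $N$ in magnitude, then $W\ge N^{-O(1)}$.*

Call a point *$(\rho,\gamma)$-good*, with *witness* $A$, if $|A|\le k^2t\rho$ and the jets on $A$ of all the differences $H_j-H_l$ are $(\rho,\gamma)$-spread there.

The next two lemmas apply to any family of at most $k+1$ energies of order $t$ that are $(1/N,R)$-separated and have derivatives bounded by $N$. They do not use the width. Set $\gamma=(2n)^{-t}/(4N)$, and fix a grid in $[0,1]$ that contains $0$ and has mesh $\tau\le\gamma/(2tN)$.

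**Lemma 11.** *In any slice of codimension at most $R-k^2t\rho$, one can fix a set $A$ of further coordinates at grid values so that every point of the resulting slice is $(\rho,\gamma)$-good with witness $A$.*

**Lemma 12.** *Let $x$ lie in a slice of constant codimension, and let $m,\rho$ be constants. If $R$ is a large enough constant, there are disjoint sets $U_0,\dots,U_m$ of free coordinates, of total size at most $2^{m+1}k^2t\rho$, and grid values for them, such that $x^E$ is $(\rho,\gamma)$-good for every nonempty $E$.*

*Proof of Theorem 8.* Let $h=\sum_lq_lf_l$ and $\eta=[h]_{m'}$. We may assume $\eta\le1$. Fix $j$ and put $\rho=\rho(m)$.

For each $A$ of size at most $k^2t\rho$, apply Lemma 10 to the jet of $h$ on $A$, with $P_j(x)$ in the role of $P_0$. This gives an identity

$$\sum_{I\subseteq A}b_I(x)\,\partial_Ih(x)=W_A(x)\,q_j(x)f_j(x),$$

where $b_I$ and $W_A\ge0$ are tame. Multiply by $q_j$ and integrate. By Fact 4(a), each $q_jb_I$ is a sum of $N^{O(1)}$ functions of constantly many coordinates, each bounded by $N^{O(1)}$. So for a large enough constant $m'$, inequality (1) gives

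$$\int\Phi f_j\le N^{O(1)}\eta,\qquad\text{where }\Phi=q_j^2\sum_AW_A.$$

Let $s=m+2^{m+1}k^2t\rho$. Under $F_j$, the conditional density of any $s$ coordinates is at least $N^{-s}$. Therefore

$$\mathrm E_{o\sim F_j}\sum_{|U|\le s}\int\Phi(u,o_{-U})\,du\le N^{O(1)}\eta.$$

Fix a point $o$ at which the sum is at most its expectation. The function $\Phi$ is nonnegative and $N^{O(1)}$-Lipschitz. It follows that $\Phi\le N^{O(1)}\eta^{1/(s+1)}$ at every point that differs from $o$ in at most $s$ coordinates.

At a good point, $\sum_AW_A\ge N^{-O(1)}$ by Lemma 10. Thus $|q_j|\le N^{O(1)}\eta^c$, with $c=1/(2s+2)$, at all good points that differ from $o$ in at most $s$ coordinates. Lemma 12 and Fact 4(b) extend this bound to all points that differ from $o$ in at most $m$ coordinates. Fact 4(a) extends it to $\Omega$. □

### 3.2 The Local Algorithm

From now through Section 4.1, $F$ satisfies the hypotheses of Theorem 1. Put $\rho_1=2t\rho(0)$ and $s_1=k^2t\rho_1$. We first show that at a good point the span of the true jets contains no other exponential.

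**Lemma 13.** *Suppose that the pairwise differences of the exponents $P_1,\dots,P_k$ are $\rho_1$-spread, and that $P$ is an exponent different from all of them. Then $e^P,e^{P_1},\dots,e^{P_k}$ are linearly independent.*

*Proof.* If an exponent is not $\rho(0)$-spread, then fewer than $t\rho(0)$ variables meet all of its monomials. This cannot hold for two of the differences $P-P_j$, by the hypothesis on $P_j-P_l$. So we may assume that $P-P_j$ is $\rho(0)$-spread for all $j\ge2$.

In any linear relation, Lemma 10 now shows that $e^{P_j}$ has coefficient zero for $j\ge2$. The remaining elements $e^P$ and $e^{P_1}$ are distinct and both have constant term $1$, so they are independent. □

For an operator $L=\sum_{I\subseteq S}a_I(x)\partial_I$, regard $a(x)$ as a linear functional on $\Lambda_S$. Then

$$Lf_j=\langle a(x),e^{P_j(x)}\rangle f_j.$$

Fix a point $x$ and an exponent $P$ with coefficients in $[-N,N]$. The analysis uses two operators, whose coefficients at a variable point $z$ are

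$$a^{(1)}(z)=\lambda\big(P;P_1(z),\dots,P_k(z)\big)\qquad(m=0),$$

$$\langle a^{(2)}(z),v\rangle=\big\langle v\wedge e^{P_1(z)}\wedge\dots\wedge e^{P_k(z)},\ e^{P}\wedge e^{P_1(x)}\wedge\dots\wedge e^{P_k(x)}\big\rangle.$$

Both annihilate every $f_j$. For $|S|\le s_1+t$ their coefficients are tame, uniformly in $x$ and $P$.

Let $\mathcal K$ be a polytope from Fact 6 that approximates all of these coefficients within $\eta/N^C$, for a large constant $C$. If $L$ has coefficients in $\mathcal K$, then the functions $q_j=w_j\langle a,e^{P_j}\rangle$ have constant order, and their bounds do not depend on $\eta$. Take $m'$ and $c$ from Theorem 8 for this order.

Each value $\partial_I(Lf)_U(u)$ is linear in $a$. It is a sum of integrals against derivatives of constant-dimensional marginals of $f$. Using Fact 5 and a fine grid of points $u$, we obtain an estimate of $[Lf]_{m'}$ that is a maximum of polynomially many linear functions of $a$. With high probability it is accurate within $\eta$ for all such $L$, and we assume this from now on. Let $\mathcal L_S$ be the polytope of operators on $S$ with coefficients in $\mathcal K$ whose estimate is at most $2\eta$.

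> **Algorithm 1.** LOCAL
>
> Input: a point $x$, an accuracy $\xi\le\gamma/100$, and the polytopes $\mathcal L_S$.
>
> Output: $k$ vectors indexed by the sets $I$ with $1\le|I|\le t$, or FAIL.
>
> 1. For each $S$ of size at most $s_1+t$, consider the exponents $P\in\Lambda_S$ with coefficients in $\eta\mathbf Z\cap[-N,N]$. *Accept* $P$ if $|\langle a(x),e^P\rangle|\le\eta^{c/2}$ for all $a\in\mathcal L_S$. This takes two linear programs.
> 2. Search for a set $A$ of size at most $s_1$ and accepted $Q_1,\dots,Q_k\in\Lambda_A$ such that their pairwise differences are $(\rho_1,\gamma/2)$-spread, and every accepted exponent in $\Lambda_A$ is within $2\xi$ of one of them. If there are none, output FAIL.
> 3. For each $j$ and $I$, choose an accepted exponent in $\Lambda_{A\cup I}$ whose restriction to $A$ is within $4\xi$ of $Q_j$. Output its coefficient of $y^I$ as entry $I$ of vector $j$.

Write $J_j(x)=(\partial_IH_j(x))_{1\le|I|\le t}$.

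**Theorem 14.** *For a suitable $\eta=(\xi/N)^{O(1)}$, Algorithm 1 does not fail at any $(\rho_1,\gamma)$-good point. At every point where it does not fail, the vectors $J_j(x)$ are at least $\gamma/4$ apart, and it outputs them within $\xi$, in some order.*

*Proof.* We establish three claims.

(i) *The rounding of each $P_j(x)$ is accepted.* For $L\in\mathcal L_S$ we have $[Lf]_{m'}\le3\eta$. Theorem 8 and $w_j\ge1/N$ give $|\langle a(x),e^{P_j(x)}\rangle|\le N^{O(1)}\eta^c$. After rounding, this is still below $\eta^{c/2}$.

(ii) *If every $P-P_j(x)$ is $(\rho_1,\gamma/4)$-spread, then $P$ is rejected.* The approximation of $a^{(1)}$ lies in $\mathcal L_S$, and $\langle a^{(1)}(x),e^P\rangle\ge N^{-O(1)}$ by Lemma 10.

(iii) *If the differences $P_j(x)-P_l(x)$ are $(\rho_1,\gamma/4)$-spread, then every accepted $P$ is within $\xi$ of some $P_j(x)$.* The approximation of $a^{(2)}$ lies in $\mathcal L_S$. The number $\langle a^{(2)}(x),e^P\rangle$ is the Gram determinant of the elements in Lemma 13. If $P$ is at least $\xi$ from every $P_j(x)$, then Fact 7 bounds it below by $(\xi/N)^{O(1)}$, and $P$ is rejected.

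At a good point, (i) and (iii) show that the rounded true exponents on a witness satisfy Step 2.

Conversely, suppose that Step 2 succeeds. By (i), each $P_j(x)\in\Lambda_A$ is within $3\xi$ of some $Q_l$. Every $Q_l$ occurs in this way, since otherwise (ii) would reject it. The correspondence is therefore a bijection. The differences of the true exponents are then $(\rho_1,\gamma/4)$-spread on $A$, and hence on every $A\cup I$. By (i), the choices in Step 3 exist. By (iii), each is within $\xi$ of the true exponent that corresponds to $Q_j$. □

## 4 The $n$-dimensional learning algorithm

### 4.1 Additive approximation

It remains to order the local answers consistently and to supply answers where LOCAL fails. Call a grid point of a slice *sparse* if at most $t$ of its free coordinates are nonzero. A *table* for the slice lists estimates of $J_1,\dots,J_k$ at its sparse points, in one consistent order. Each entry of $J_j$ has order $t$, so Fact 4(a) extends a table to all grid points of the slice.

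> **Algorithm 2.** ENERGIES
>
> Input: an accuracy $\zeta$ and samples from $F$. Output: energies $\hat H_1,\dots,\hat H_k$.
>
> 1. Set $\tau=\xi=\zeta/N^C$ for a large constant $C$, and build the polytopes $\mathcal L_S$.
> 2. Find a set $A$ of size at most $s_1$ and grid values $a$ such that LOCAL succeeds at every sparse point of $\{x_A=a\}$. Form a table by matching the nearest answers at adjacent grid points.
> 3. Visit the other grid slices $\{x_A=a'\}$, each time moving to a neighbor of a slice that already has a table. For each sparse point $x$ of the new slice:
>    - Find $U_0,\dots,U_t$ and grid values, within the size bound of Lemma 12 for $\rho_1$, such that LOCAL succeeds at every $x^E$ with $E\neq\emptyset$.
>    - Order its answers at $x^E$ by comparing them with the extension of the neighboring table.
>    - Compute the entries at $x$ from Fact 4(b).
> 4. For each $j$, use a polytope from Fact 6 to find a tame $\hat H_j$ of order $t$ whose derivatives $\partial_I\hat H_j$ are within $2^{t+2}\xi$ of the table entries for component $j$.

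**Lemma 15.** *Algorithm 2 uses $(N/\zeta)^{O(1)}$ samples and time. With probability $1-1/N$, after a permutation, $\operatorname{osc}(\hat H_j-H_j)\le\zeta$ for every $j$.*

*Proof.* Every search ranges over constantly many coordinates and grid values, so the time bound holds.

The search in Step 2 succeeds by Lemma 11 and Theorem 14. The sparse points are connected by steps of length $\tau$. In one step each $J_j$ moves by at most $N\tau$, while the $k$ vectors stay $\gamma/4$ apart. So the first table is ordered consistently.

In Step 3, suppose that the neighboring table has error at most $2^{t+1}\xi$. It predicts $J_j$ at every grid point of the new slice within $N^{O(1)}(\xi+\tau)<\gamma/100$. The search succeeds by Lemma 12. By Theorem 14, the prediction orders the answers at each $x^E$ correctly.

The new entries are signed sums of fewer than $2^{t+1}$ answers of LOCAL, so they again have error at most $2^{t+1}\xi$. Errors do not accumulate, because the old table is used only for ordering.

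The linear program in Step 4 is feasible, since a good approximation of $H_j$ satisfies it. For any solution, $\nabla(\hat H_j-H_j)$ has entries $O(\xi)$ at all grid points with at most $t$ nonzero coordinates. Tameness and Fact 4(a) bound it by $N^{O(1)}(\xi+\tau)$ everywhere. □

### 4.2 Statistical approximation

Small oscillation already gives $D(\hat F_j,F_j)\le\zeta$. To find the weights without partition functions, we use conditional distributions on a small block.

Let $\hat H_1,\dots,\hat H_s$ be tame, with $s\le k$. For a set $A$, write $z=x_{-A}$. Let $\hat g_j(\cdot\mid z)$ be the conditional density of $x_A$ under $\hat F_j$, and let $G(z)$ be the Gram matrix of these densities in $L^2([0,1]^A)$.

> **Algorithm 3.** WEIGHTS
>
> Input: energies $\hat H_j$, a threshold $\beta\le1$, and samples from $F$.
>
> 1. Find $A$ of size at most $s_1$ such that $G(z)\succeq\beta I$ at every point of a fresh sample. If there is none, output FAIL.
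> 2. Let $\psi(x)=G(z)^{-1}\hat g(x_A\mid z)$ when $G(z)\succeq\beta I$, and $\psi(x)=0$ otherwise.
> 3. Output the empirical mean of $\psi$ on a fresh sample, projected onto the probability simplex.

**Lemma 16.** *(a) Suppose that $F$ is within statistical distance $\zeta$ of $F'=\sum_jw'_j\hat F_j$. With $(N/\beta\zeta)^{O(1)}$ samples and probability $1-1/N$, Algorithm 3 either fails or outputs $w'$ within $(N/\beta)^{O(1)}\zeta$.*

*(b) If the $\hat H_j$ have order $t$ and width $O(\log N)$, and are $(N^{-O(1)},R)$-separated, then it does not fail for a suitable $\beta=N^{-O(1)}$.*

*Proof.* (a) Let $\pi(z)$ be the posterior distribution of the component given $z$, under $F'$. The conditional density of $x_A$ is $\sum_j\pi_j(z)\hat g_j(\cdot\mid z)$. Hence

$$\mathrm E_{F'}[\psi\mid z]=\pi(z)\qquad\text{whenever }G(z)\succeq\beta I.\tag{2}$$

A union bound over $A$ shows that the other values of $z$ have probability $O(\zeta)$. The densities $\hat g_j$ have $N^{O(1)}$-Lipschitz logarithms, so they are bounded by $N^{O(1)}$, and $|\psi|\le N^{O(1)}/\beta$. The claim follows from $\mathrm E_{F'}\pi=w'$ and Hoeffding's inequality.

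(b) Take $A$ and its values $a$ from Lemma 11 with $\rho=\rho_1$. Fix any $z$ and any unit vector $v$, and let $\varphi=\sum_jv_j\hat g_j(\cdot\mid z)$. Apply Lemma 10 to the jet of $\varphi$ at $a$, isolating the index with the largest $|v_j|$. Since $\hat g_j\ge N^{-O(1)}$, some coefficient of this jet has magnitude at least $N^{-O(1)}$. Fact 5 then gives $v^TG(z)v=\|\varphi\|_2^2\ge N^{-O(1)}$. □

*Proof of Theorem 1.* Take $N\ge2/\delta$ and run Algorithm 2 with $\zeta=N^{-C}$. The resulting energies have width at most $\log N+1$ and are $(1/2N,R)$-separated. Moreover $F$ is within $\zeta$ of $\sum_jw_j\hat F_j$. Their tameness bounds do not depend on $\zeta$, so neither does $\beta$. For a large enough $C$, Lemma 16 gives the weights within $\epsilon$. □

## A Conclusion

Overlapping mixtures can be learned in polynomial time without a parametric form and without independence inside the components. Smooth interactions of bounded order and logarithmic width suffice.

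Our results do not cover discrete spins. There, a finite difference produces the exponential of a local field, which does not have constant order. We also leave open the smallest possible values of $R$ and $r$, and whether the estimate in Theorem 2 can be a single mixture of $k$ fields.

## B Density estimation

We show that every point lies in a slice on which each pair of components is either separated or nearly equal. Theorem 1 applies on that slice. We do not know which slices these are, so we also need a test that certifies an answer without sampling from it. The use of a gap between scales follows [16].

**Lemma 17.** *Consider $p$ functions of order $t$, numbers $w_1,\dots,w_k$, and an integer $R$. Put $K=tp^2+k$, and let $\epsilon_0,\dots,\epsilon_{K+1}>0$ satisfy $\epsilon_{\ell+1}\le2^{-K-3}\epsilon_\ell$. Given a slice through a point $x$, one can fix at most $KR$ further coordinates at their values in $x$, and choose $\ell\le K$, so that:*

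- *no $w_j$ lies in $[\epsilon_{\ell+1},\epsilon_\ell)$;*
- *on the new slice, each pair of functions is either $(\epsilon_\ell,R)$-separated or merged, meaning that its difference has oscillation at most $2^{K+1}\epsilon_{\ell+1}$.*

*Being merged is an equivalence relation.*

*Proof.* For each pair, maintain a number $d$ such that its difference $\Delta$ is uniformly close on the current slice to a function $g$ of order $d$. Start with $d=t$, error zero, and $\ell=K$. Whenever some $w_j$ lies in $[\epsilon_{\ell+1},\epsilon_\ell)$, decrease $\ell$.

Suppose that a pair with $d\ge1$ is not $(\epsilon_\ell,R)$-separated. Then $\Delta(u,\cdot)$ has oscillation less than $\epsilon_\ell$ for some values $u$ on a set $U$ of at most $R$ free coordinates. The function $g(x_U,\cdot)-g(u,\cdot)$ has order $d-1$. If the old error was $e$, it follows that $\Delta(x_U,\cdot)$ is within $2e+\epsilon_\ell$ of a function of order $d-1$. Fix $U$ at $x_U$, and decrease both $d$ and $\ell$.

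The process stops after at most $K$ steps. At that time every pair is separated or has $d=0$, with error at most $2^K\epsilon_{\ell+1}$. Transitivity follows from $2^{K+2}\epsilon_{\ell+1}<\epsilon_\ell$. □

**Lemma 18.** *There are constants $R',C$ and a test with the following property. It receives samples from any mixture $F$ of at most $k$ fields of order $t$ that are $N$-regular, and a number $\zeta\le1/(kN)$. It also receives $s\le k$ candidate energies $\hat H_a$ of order $t$, which have derivatives bounded by $N$ and are $(1/N,R')$-separated. It runs in time $(N/\zeta)^{O(1)}$, and with probability $1-1/N$:*

*(a) it accepts if $F$ has $s$ components and $\operatorname{osc}(H_a-\hat H_a)\le(\zeta/N)^C$ for all $a$;*

*(b) it accepts only if $F$ is within $N^{O(1)}\zeta$ of a mixture of the $\hat F_a$.*

*Proof.* Use Lemma 10 with $m=t$, and let $\hat P_a$ be the exponents of the candidates. For each $A$ of size at most $k^2t\rho(t)$, consider two kinds of operator:

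1. Apply $\lambda(P;\hat P_1,\dots,\hat P_s)$ to the jet of $f$ on $A$. Here $P$ ranges over the exponents with coefficients in $\eta\mathbf Z\cap[-N,N]$.
2. Apply $\lambda(\hat P_a;(\hat P_b)_{b\ne a})$ to the jet of $\partial_if-f\,\partial_i\hat H_a$ on $A$. Here $a\le s$ and $i\notin A$.

Each such $L$ annihilates every $e^{\hat H_b}$, and $Lf_j=q_jf_j$ for tame functions $q_j$.

Take $m'$ and $R_1$ large enough for Theorem 8 with functions of this order, and for Lemmas 11 and 12 with $m=t$ and $\rho=\rho(t)$. Let $K=4tk^2+k$ and $R'=2(KR_1+1)$. For a large constant $C_1$, set

$$\epsilon_0=\zeta^{k+1}/N,\qquad\epsilon_{\ell+1}=\epsilon_\ell^{\,C_1},\qquad\eta=\epsilon_{K+1}.$$

The test estimates each $[Lf]_{m'+R'}$ within $\eta$, and accepts if all the estimates are at most $2\eta$.

In case (a), Fact 5 shows that the derivatives of $H_a-\hat H_a$ are small. So are the $q_j$ and their derivatives, and the test accepts if $C$ is large enough.

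Now suppose that the test accepts. Choose $1\le d\le k$ such that no weight lies in $[\zeta^{d+1},\zeta^d)$. Call $j$ *heavy* if $w_j\ge\zeta^d$.

Fix a point $x$ and a coordinate $i$. Apply Lemma 17 with $R_1$ to the true and candidate energies together, starting from the slice that fixes $x_i$. We obtain a slice $\sigma$ that fixes a set $T\ni i$ of size at most $R'/2$, an index $\ell$, and classes of merged energies. By their separation, no two candidates share a class.

Call a quantity *negligible* if it is at most $\epsilon_\ell^{-O(1)}\epsilon_{\ell+1}^{\Omega(1)}$, with constants independent of $C_1$. We choose $C_1$ so that every negligible quantity below is at most $\epsilon_0$.

Let $v_j=w_j\,(f_j)_T(x_T)$, which is within a factor $N^{O(1)}$ of $w_j$. In each class $\mathcal C$ that contains a true energy, choose one such energy, and let $g_{\mathcal C}$ be its normalized density on $\sigma$. For $j\in\mathcal C$ we have $w_jf_j=v_jg_{\mathcal C}e^{\delta_j}$ on $\sigma$. Here $\delta_j$ is negligible, and by Fact 5 so are its derivatives along $\sigma$.

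Since the test accepted, the function $\sum_{\mathcal C}\big(\sum_{j\in\mathcal C}v_jq_j\big)g_{\mathcal C}$ on $\sigma$ has negligible norm $[\cdot]_{m'}$. Theorem 8, applied on $\sigma$, shows that

$$\sum_{j\in\mathcal C}v_jq_j\ \text{ is negligible throughout }\sigma,\text{ for every }L\text{ and every }\mathcal C.\tag{3}$$

*Classes without a candidate.* Apply Lemma 11 on $\sigma$ to the representative of $\mathcal C$ and the candidates. We obtain a good point with a witness $A$ of free coordinates. Use the operator of the first kind in which $P$ is the rounded exponent of the representative at this point. By Lemma 10, every $q_j$ with $j\in\mathcal C$ is at least $\epsilon_\ell^{O(1)}$ there. By (3), the weights in $\mathcal C$ are negligible. Thus every heavy component shares its class with a candidate.

*The class of candidate $a$.* On any set $A$ of free coordinates, the exponents of this class differ negligibly from $\hat P_a$. For an operator of the second kind, Lemma 10 therefore gives $q_j=W_A\,\partial_i(H_j-\hat H_a)$, up to a negligible error. By (3), the function

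$$\sum_{j\in\mathcal C}v_j\,\partial_i(H_j-\hat H_a)\tag{4}$$

is negligible at all points of $\sigma$ that are good for the candidates with a witness of free coordinates. It has order $t$. Lemma 12, applied on $\sigma$, and Fact 4(b) show that it is negligible at $x$.

*Joining the slices.* The candidate assigned to a heavy $j$ does not depend on $(x,i)$. Indeed, let $(x',i')$ give the set $T'$ and the candidate $a'$, where $x'$ is sufficiently close to $x$. On the slice through $x$ that fixes $T\cup T'$, both $H_j-\hat H_a$ and $H_j-\hat H_{a'}$ have oscillation less than $1/(2N)$. Separation forces $a=a'$. The claim follows because $\Omega$ is connected.

Let $h_a$ be the sum of $w_jf_j$ over the heavy $j$ assigned to $a$, and suppose that this sum is nonempty. At $x$, the derivative $\partial_i(\log h_a-\hat H_a)$ is an average of the numbers $\partial_i(H_j-\hat H_a)$. Its weights are proportional to $v_j$, up to negligible relative errors.

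The heavy $v_j$ total at least $\zeta^dN^{-O(1)}$. The other components contribute at most $\zeta^{d+1}N^{O(1)}$ to (4). Hence

$$|\partial_i(\log h_a-\hat H_a)(x)|\le N^{O(1)}\zeta.$$

This holds for all $x$ and $i$. So the normalization of $h_a$ is within $N^{O(1)}\zeta$ of $\hat F_a$. The components that are not heavy have total weight at most $k\zeta$, which proves (b). □

*Proof of Theorem 2.* Let $R^*=\max(R,R')$, $K=tk^2+k$ and $s^*=KR^*$. Put $\epsilon'=\epsilon/(100(n+1)^{s^*})$, and enlarge $N$ so that $N\ge1/\epsilon'$.

Divide $[0,1]$ into equal intervals of length at most $\epsilon'/(Ns^*)$, using $N^{O(1)}$ intervals. A *box* confines each coordinate of a set $T$, with $|T|\le s^*$, to one interval. Its slice $\sigma$ fixes these coordinates at the left endpoints. Moving a point of the box to $\sigma$ changes $f$ by a factor of at most $e^{\epsilon'}$.

Rejection sampling from a much thinner box simulates the conditional distribution $F|_\sigma$ to any inverse polynomial accuracy. This distribution is again a mixture of regular fields.

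For every box, every $\ell\le K$ and every $s\le k$, we run a *trial* on $F|_\sigma$, with size parameter $N_\ell=N^C/\epsilon_\ell$:

1. Run Algorithm 2 for $s$ components.
2. Check that the candidates are separated.
3. Run the test of Lemma 18.
4. Run Algorithm 3.

The trial is abandoned if any step fails. For the second step, evaluate the candidates at the points of a fine grid that have at most $R'+t$ nonzero coordinates. By Fact 4(a) and tameness, we can accept all $(\epsilon_\ell/2,R')$-separated families while accepting only $(N_\ell^{-O(1)},R')$-separated ones.

Choose the accuracies in reverse order, each inverse polynomial in $N_\ell$. By Lemmas 18(b) and 16(a), every completed trial then returns a mixture within $\epsilon'$ of $F|_\sigma$.

Let $m_\ell=N_\ell^{O(1)}$ bound the number of samples that a trial draws from $F|_\sigma$. Define the scales by $\epsilon_0=\epsilon'$ and $\epsilon_{\ell+1}=\epsilon_\ell/(N^Cm_\ell)$. There are constantly many scales, so the total running time is polynomial.

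We claim that every point lies in a box with a completed trial. Round the point to left endpoints and apply Lemma 17 with $R^*$. On the resulting slice, discard the components with $w_j<\epsilon_{\ell+1}$ and replace each class by one representative. This changes $F|_\sigma$ by at most $N^{O(1)}\epsilon_{\ell+1}$. The new mixture is $(\epsilon_\ell,R^*)$-separated and has weights at least $1/N_\ell$.

By Lemmas 15, 18(a) and 16(b), the trial with the right value of $s$ is completed on samples from the new mixture. The $m_\ell$ samples from the two mixtures can be coupled to agree with probability $1-N^{O(1)-C}$. For large $C$, a union bound over the trials shows that all of these statements hold with probability $1-\delta$.

Finally, assign each $x$ to the first box that contains it and has a completed trial. Let $\hat f(x)$ be the density of that trial's mixture at $x_{-T}$, multiplied by an estimate of $f_T$ on $\sigma$ with relative error $\epsilon'$. On a box $X$, this formula has $L^1$ error at most $10\epsilon'F(X)$. Each point lies in at most $(n+1)^{s^*}$ boxes, so $\|\hat f-f\|_1\le\epsilon/10$. The distribution $\hat F$ with density proportional to $\hat f$ satisfies the theorem. □

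## C Clustering

*Proof of Corollary 3.* Run the algorithm of Theorem 1 with a small inverse polynomial $\zeta$, and keep the set $A$ and the function $\psi$. For $b\in\mathbf R^k$, define a probability vector by

$$\pi^b_j(z)\propto e^{b_j}\int e^{\hat H_j(u,z)}\,du.$$

Under $F'=\sum_jw_j\hat F_j$, the posterior $\pi$ equals $\pi^b$ for $b_j=\log w_j-\log\int e^{\hat H_j}$. These numbers are bounded by $N^{O(1)}$.

Over a grid of mesh $\zeta$ in this range, minimize the empirical mean of $|\pi^b(z)-\psi(x)|^2$. By (2), its expectation equals $\mathrm E|\pi^b-\pi|^2$ plus a term independent of $b$, up to an error of $N^{O(1)}\zeta$. So with polynomially many samples the minimizer satisfies $\mathrm E|\pi^b-\pi|^2\le N^{O(1)}\zeta$.

Consider the labeled distribution that draws $z$ from $F'$, then a label $j$ from $\pi^b(z)$, and then $x_A$ from $\hat g_j(\cdot\mid z)$. It is within $N^{O(1)}\sqrt\zeta$ of the true labeled distribution. Its optimal classifier is

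$$x\mapsto\arg\max_j\big(\hat H_j(x)+b_j\big).$$

On the true distribution, the error of this classifier exceeds the optimum by at most twice that distance. □

## D Proofs from Section 3

*Proof of Lemma 9.* Rescaling the variables by positive numbers is an automorphism of $\Lambda_S$. We first use it to make every variable unimportant to $p=\sum_Ip_Iy^I$.

Let $v$ be the average of the indicator vectors $\mathbf 1_I$ of the $\rho$ disjoint monomials, so that $v_i\le1/\rho$. Consider

$$\varphi(s)=\log\sum_Ip_I^2e^{s\cdot\mathbf 1_I}-s\cdot v.$$

The logarithm of the sum is at least the average of the logarithms of those $\rho$ terms. So $\varphi$ is bounded below, and its gradient takes arbitrarily small values. Rescale $y_i$ by $e^{s_i/2}$ at a point where the gradient is small. Then, for every $i$,

$$\sum_{I\ni i}p_I^2\le\frac2\rho\sum_Ip_I^2.$$

Now regard $p$ and $q$ as ordinary multilinear polynomials, with the norm $\|\sum c_\alpha y^\alpha\|^2=\sum\alpha!\,c_\alpha^2$. For homogeneous polynomials $g,h$,

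$$\|g\|^2\|h\|^2\le\|gh\|^2\le2^{\deg g+\deg h}\|g\|^2\|h\|^2.$$

The lower bound is Bombieri's inequality [4], and the upper bound follows from Cauchy–Schwarz.

If $pq=0$ in $\Lambda_S$, then every monomial of the ordinary product contains a square. With derivatives taken in the variables $y_i$, this gives

$$\|p\|^2\|q\|^2\le\|pq\|^2\le\frac12\sum_i\|\partial_i^2(pq)\|^2=2\sum_i\|\partial_ip\,\partial_iq\|^2\le2^{a+b+1}\cdot\frac2\rho\|p\|^2\sum_i\|\partial_iq\|^2.$$

Since $\sum_i\|\partial_iq\|^2=b\|q\|^2$, we get $\rho\le b\,2^{a+b+2}$, a contradiction. □

*Proof of Lemma 10.* Let $\theta$ be the derivation of $\Lambda_S$ that multiplies each monomial by its degree. Set $m_1=m$ and $m_{l+1}=m_l+(m_l+1)t$, and define

$$D_l=e^{P_l}\circ\prod_{d=0}^{m_l}(\theta-d)\circ e^{-P_l},\qquad D=D_s\circ\dots\circ D_1.$$

One factor of $D_l$ acts by

$$qe^P\ \longmapsto\ \big(\theta q-dq+q\,\theta(P-P_l)\big)e^P.\tag{5}$$

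This raises the degree of $q$ by at most $t$. Also $D_l$ annihilates $qe^{P_l}$ whenever $\deg q\le m_l$. Hence $D(qe^{P_l})=0$ for all $l\ge1$ and $\deg q\le m$.

Let $\rho_0$ be large enough for Lemma 9 with $a\le t$ and $b\le m_{k+1}$. Suppose that the top homogeneous part of every $P_0-P_l$ is $\rho_0$-spread. For $P=P_0$ and $q\ne0$, the top part of the expression in parentheses in (5) is the product of the top parts of $q$ and $\theta(P_0-P_l)$. It is nonzero by Lemma 9. So the map $V:q\mapsto D(qe^{P_0})$ is injective on the elements of degree at most $m$.

In general, if the top part of some difference is not $\rho_0$-spread, then fewer than $t\rho_0$ variables meet all of its monomials. Set them to zero. This lowers the degree of that difference, so it happens at most $kt$ times.

Let $\rho(m)=kt^2\rho_0+1$. If the differences are $\rho(m)$-spread, none of them becomes zero in this process. We therefore reach a set $S'\subseteq S$ for which the map $V_{S'}$, formed in $\Lambda_{S'}$, is injective.

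For *every* $S'\subseteq S$, write $V=V_{S'}$ in the monomial basis and let $W_{S'}=\det(V^TV)\ge0$. Let $\lambda_{S'}(v)$ be the constant term of

$$\operatorname{adj}(V^TV)\,V^TD_{S'}(v|_{S'}).$$

Then $\lambda_{S'}(qe^{P_0})=W_{S'}q(0)$ and $\lambda_{S'}(qe^{P_l})=0$. The sums $\lambda=\sum_{S'}\lambda_{S'}$ and $W=\sum_{S'}W_{S'}$ have the required properties. They are polynomial in the exponents because exponentials in $\Lambda_S$ are finite sums. The quantitative bound is Fact 7. □

*Proof of Lemma 11.* Let $\Delta$ be the difference of two energies. Let $M_d$ be the maximum of $|\partial_I\Delta|$ over the current slice and over all sets $I$ of $d$ free coordinates. Separation gives $M_1\ge1/(nN)$, and $M_{t+1}=0$.

Choose $1\le d\le t$ to maximize $(2n)^dM_d$. Then $M_d\ge8\gamma$ and $M_{d+1}\le M_d/(2n)$. Take a set $I$ and a point at which $M_d$ is attained, and fix $x_I$ there.

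Moving the other free coordinates changes $\partial_I\Delta$ by at most $nM_{d+1}\le M_d/2$. Rounding $x_I$ to the grid changes it by at most $2tN\tau\le\gamma$. So $|\partial_I\Delta|\ge\gamma$ on the whole new slice, and this persists when more coordinates are fixed.

Repeat $\rho$ times for each of the at most $k^2$ pairs, and let $A$ be the union of the sets $I$. □

*Proof of Lemma 12.* Suppose that $U_0,\dots,U_{b-1}$ and their values have been chosen. Start with $U_b$ empty, and go through the subsets $E'\subseteq\{0,\dots,b-1\}$ in turn.

For each $E'$, consider the part of the given slice in which $U_0,\dots,U_{b-1}$ are fixed as in $x^{E'}$, and the current $U_b$ is fixed at its chosen values. Apply Lemma 11 there, and add the resulting coordinates and values to $U_b$.

When this is done, $|U_b|\le2^bk^2t\rho$. If $b$ is the largest element of $E$, then $x^E$ lies in the slice constructed for $E'=E\setminus\{b\}$. It is therefore good. □
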